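\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short proof of the uniform ergodicity threshold for importance-tempered MCMC with heavy-tailed targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance tempering runs a random-walk Metropolis (RWM) chain on a flattened density $\pi_\beta \propto \pi^\beta$ and reweights its output. Zhou showed that, for a radial density $\pi$ on $\bbR^d$ with tails of order $\|x\|^{-\gamma}$, the associated continuous-time chain is uniformly ergodic exactly when $d/\gamma < \beta < (\gamma-2)/\gamma$. We give a short, self-contained proof. Sufficiency comes from the drift of $\|x\|^2$ and a tangent-line inequality. Necessity comes from the maximal inequality for a non-negative supermartingale built from $(1+\|x\|)^{-1}$. The argument uses no second derivative of $\pi$, covers light-tailed targets, and extends to proposals with only two finite moments.
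\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Importance tempering for random-walk Metropolis}

Let $\Pi$ be a distribution on $\bbR^d$ with a positive density $\pi$, and fix $\beta \in (0,1)$. Importance-tempered RWM~\citep{jennison, gramacy} simulates a Metropolis chain $(X_i)_{i \geq 0}$ with stationary density $\pi_\beta \propto \pi^\beta$, and estimates expectations under $\Pi$ by weighting each visited state $x$ with
\[
 w(x) = \pi(x)/\pi_\beta(x) \propto \pi(x)^{1-\beta}.
\]
Reading $w(X_i)$ as a mean holding time turns the weighted sample into a continuous-time Markov chain $(Y_t)_{t \geq 0}$~\citep{zanella}. Since $w$ is small in the tails, this chain can return from arbitrarily far away in bounded expected time, even though it needs more and more steps to do so.

\subsection{Main results}

\citet[Theorem~1]{zhou} determined the values of $\beta$ for which $(Y_t)_{t\geq 0}$ is uniformly ergodic when $\pi$ has polynomial tails. We reprove both directions of that theorem, including the critical case $\beta = (\gamma-2)/\gamma$, under slightly weaker assumptions; see Theorem~\ref{th:main}.

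The proof in~\citep{zhou} is the only earlier one we know. It expands the Metropolis drift of a general radial test function. This requires bounds on three derivatives of the test function and two of $\log \pi$, several remainder estimates, and a separate treatment of long jumps. The expansion is then applied to two test functions. Sufficiency is concluded from a theorem of~\citet{down}. Necessity uses the hitting-time characterization of uniform ergodicity and optional stopping for an unbounded martingale, which is justified by estimating its quadratic variation.

Two changes remove this machinery.
\begin{enumerate}
\item For sufficiency, we estimate only the drift of $Q(x) = 1+\|x\|^2$. The proposal raises $Q$ by exactly $\sigma^2 d$ on average, and far from the origin every rejection works in our favor. Concavity then yields a bounded Lyapunov function with no further computation.
\item For necessity, we use $h(x) = (1+\|x\|)^{-1}$. Its increments obey an algebraic identity that is valid for jumps of any length. Only an upper bound on its drift is needed, and the resulting supermartingale is non-negative, so no question of uniform integrability arises.
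\end{enumerate}
We invoke no result of~\citep{zhou} and no general ergodic theorem. The probabilistic tools are the Markov property and elementary facts about non-negative supermartingales.

\subsection{Related works}

The diffusion analogue of $(Y_t)_{t \geq 0}$ is the tempered Langevin diffusion. Its uniform ergodicity was studied by~\citet{stramer} on the line and by~\citet{fort} on $\bbR^d$, and \citet{bertazzi} treat time-changed samplers in general. Our bounded Lyapunov function has the same shape, a constant minus a negative power, as those of~\citep{stramer, zhou}. The difference is in how its drift is obtained.

The general devices below are known. Powers of $\|x\|$ were used as drift functions for heavy-tailed RWM by~\citet{jarner07}, so the conclusion of Proposition~\ref{prop:Q} is of a familiar type. Its proof exploits the automatic acceptance of inward moves, a fact that~\citep{zhou} uses to compare light and heavy tails. Composing a drift function with a concave map is standard in subgeometric ergodicity~\citep{jarner02, douc}. Bounded Lyapunov criteria for uniformly bounded hitting times are developed for countable state spaces by~\citet{menshikov}.

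Drift conditions on the reciprocal of a Lyapunov function are used to bound return times from below by~\citet{bresar} and, in discrete time, by~\citet{bmr}. The work closest to our necessity argument is~\citet{mijatovic}. They apply this method to the tempered Langevin diffusion at the critical temperature and show that its worst-case distance to stationarity never decreases. Our contribution is the pair of elementary Metropolis estimates in Section~\ref{sec:drift} and the resulting short route to Zhou's theorem.

\section{Analysis of the continuous-time chain}

\subsection{Theoretical set-up}\label{sec:setup}

From $x$, the RWM chain proposes $x' = x + \sigma Z$, where $\sigma > 0$ and $Z$ has density $\kappa$. The proposal is accepted with probability $p = p(x,x') = 1 \wedge [\pi(x')/\pi(x)]^\beta$. The drift under its transition kernel $\cT$ is therefore the drift of the proposal minus a rejection term:
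\begin{equation}\label{eq:split}
 \cT f(x) - f(x) = \E[f(x') - f(x)] - \E\big[\{f(x') - f(x)\}(1-p)\big].
\end{equation}

Let $\xi_0, \xi_1, \dots$ be independent standard exponential variables, independent of $(X_i)_{i \geq 0}$. Set $S_n = \sum_{i<n} w(X_i)\xi_i$ and $Y_t = X_n$ for $S_n \leq t < S_{n+1}$. This is the Markov jump process with rate kernel
\begin{equation}\label{eq:K}
 \cK(x, \dd y) = w(x)^{-1}\, \cT(x, \dd y).
\end{equation}
We write $\bbP_x$ and $\E_x$ when $X_0 = x$, and put $P_t(x,A) = \bbP_x(Y_t \in A)$ and $\cB_R = \{x \colon \|x\| \leq R\}$. Summing over the number of steps made by time $t$ gives
\begin{equation}\label{eq:path}
 P_t(x_0, A) = \sum_{n \geq 0} \int \cK(x_0, \dd x_1) \cdots \cK(x_{n-1}, \dd x_n)\, \ind_A(x_n)\, I_t(x_0, \dots, x_n),
\end{equation}
where, with $s_0 = 0$ and $s_{n+1} = t$,
\[
 I_t(x_0, \dots, x_n) = \int_{0 < s_1 < \dots < s_n < t} \exp\Big\{ -\sum_{i=0}^n \frac{s_{i+1} - s_i}{w(x_i)} \Big\}\, \dd s_1 \cdots \dd s_n .
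\]
The measure $\Pi(\dd x)\cK(x, \dd y) = \pi_\beta(x)\, \dd x\, \cT(x, \dd y)$ is symmetric, and $I_t$ is unchanged when its arguments are reversed. Hence $\Pi(\dd x) P_t(x, \dd y)$ is symmetric. In particular, $\Pi$ is invariant provided that $S_n \to \infty$ almost surely, which is checked in the proof.

\subsection{Uniform ergodicity}

The chain $(Y_t)_{t \geq 0}$ is \emph{uniformly ergodic} if there are $C < \infty$ and $\theta \in (0,1)$ such that $\dTV(P_t(x, \cdot), \Pi) \leq C\theta^t$ for all $x$ and $t$. Here $\dTV(\mu,\nu) = \sup_A |\mu(A) - \nu(A)|$. If $\int \pi^\beta = \infty$, then $\pi_\beta$ and the kernel~\eqref{eq:K} do not exist; as in~\citep{zhou}, this counts as a failure of uniform ergodicity.

\begin{assumption}\label{ass:pi}
There are $\gamma > d$ and a continuously differentiable $\psi \colon [0,\infty) \to \bbR$ such that $\pi(x) = e^{\psi(\|x\|)}$ and $u\psi'(u) \to -\gamma$ as $u \to \infty$.
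\end{assumption}

\begin{assumption}\label{ass:kappa}
The density $\kappa$ is even, and it is positive and continuous at the origin. Moreover, $\E[ZZ^\top] = I_d$ and $\m_3 = \E\|Z\|^3 < \infty$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:pi} and~\ref{ass:kappa} hold.
\begin{enumerate}
\item[(i)] The chain $(Y_t)_{t \geq 0}$ is uniformly ergodic whenever $d/\gamma < \beta < (\gamma-2)/\gamma$.
\item[(ii)] Suppose also that $\pi(x) \geq c_L \|x\|^{-\gamma}$ for some $c_L > 0$ and all large $\|x\|$. Then $(Y_t)_{t \geq 0}$ is uniformly ergodic for no other $\beta \in (0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

This is~\citep[Theorem~1]{zhou} with two hypotheses omitted. One is that $\psi$ is twice continuously differentiable with $u^2\psi''(u)$ bounded. The other is $\gamma > d+2$, which only says that the interval in (i) is nonempty.

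Both endpoints can be read off from the drift of $Q$. Far from the origin, rejections lower this drift from $\sigma^2 d$ to at most $\sigma^2(d - \beta\gamma) + o(1)$, which is negative when $\beta > d/\gamma$. For an increasing concave $g$, the drift of $g(Q)$ is then at most a negative multiple of $g'(Q)$. To control hitting times in the new clock, we need a bounded $g$ with $g'(Q) \geq w$. Such a $g$ exists when $w$ decays like a power $Q^{-1-\delta}$ with $\delta > 0$, that is, when $\gamma(1-\beta) > 2$. In the opposite case, under the hypothesis of (ii), we show that
\begin{equation}\label{eq:far}
 P_t(x, \cB_R) \leq e^{\lambda t}\, \frac{1+R}{1+\|x\|} \qquad \text{for all } x \in \bbR^d \text{ and } t, R > 0,
\end{equation}
with a constant $\lambda > 0$. Thus the time needed to forget the initial state $x$ is at least of order $\log \|x\|$.

The same proof recovers the light-tailed result of~\citep[Corollary~1]{zhou}, with no comparison chain.

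\begin{corollary}\label{coro:light}
Under Assumption~\ref{ass:kappa}, every target $\pi(x) \propto \exp(-\|x\|^a)$ with $a > 0$ gives a uniformly ergodic chain for every $\beta \in (0,1)$.
\end{corollary}

A small modification also removes the third moment.

\begin{corollary}\label{coro:two}
Theorem~\ref{th:main} and Corollary~\ref{coro:light} remain true when the condition $\m_3 < \infty$ is deleted from Assumption~\ref{ass:kappa}.
\end{corollary}

\begin{proof}
See Section~\ref{sec:proof-coro} for both corollaries.
\end{proof}

\section{Concluding remarks}

Locating the threshold requires only two one-sided drift bounds, and not an asymptotic formula for the drift. The price is paid in constants. Our tangent-line bound discards the curvature of the Lyapunov function, so the radius outside which we establish negative drift diverges as $\beta \downarrow d/\gamma$. The expansion in~\citep{zhou} keeps that curvature and avoids this loss. This plays no role in Theorem~\ref{th:main}, but it matters for the explicit spectral gap comparison of~\citep[Theorem~3]{zhou}, a separate result that we do not reprove.

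\appendix

\section{Proofs}

\subsection{Two drift inequalities for the RWM chain}\label{sec:drift}

Assumption~\ref{ass:kappa} is in force in this subsection. The first inequality needs only the following property of $\pi(x) = e^{\psi(\|x\|)}$:
\begin{equation}\label{eq:tail}
 \psi \text{ is continuous, and } u^{\eta} e^{\psi(u)} \text{ is non-increasing for all large } u.
\end{equation}
Under Assumption~\ref{ass:pi}, this holds for every $\eta < \gamma$, because eventually $\eta + u\psi'(u) < 0$.

\begin{proposition}\label{prop:Q}
Let $Q(x) = 1 + \|x\|^2$. If~\eqref{eq:tail} holds with $\beta\eta > d$, then there are $c, R > 0$ such that $\cT Q - Q \leq -c$ outside $\cB_R$.
\end{proposition}

\begin{proof}
Put $k = \beta\eta$ and $r = \|x\|$. By~\eqref{eq:tail}, $\psi$ is continuous and eventually decreases to $-\infty$. We may thus take $r$ so large that $\psi(r) = \min_{[0,r]} \psi$ and the monotonicity in~\eqref{eq:tail} holds on $[r, \infty)$. Then $p = 1$ whenever $\|x'\| \leq r$, so $\{Q(x') - Q(x)\}(1-p)$ is never negative.

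Let $U = \max\{0,\, \sigma x^\top Z / r\}$. If $U > 0$, then $\|x'\| \geq x^\top x'/r = r + U$, and hence
\[
 Q(x') - Q(x) \geq 2rU, \qquad
 p \leq \Big(1 + \frac{U}{r}\Big)^{-k} \leq 1 - \frac{kU}{r} + \frac{k(k+1)U^2}{2r^2}.
\]
The last step holds because $(1+v)^{-k}$ has second derivative at most $k(k+1)$ for $v \geq 0$. Therefore, whether or not $U = 0$,
\begin{equation}\label{eq:pointwise}
 \{Q(x') - Q(x)\}(1-p) \;\geq\; 2rU(1-p) \;\geq\; 2kU^2 - \frac{k(k+1)U^3}{r}.
\end{equation}
Since $Z$ is symmetric with identity covariance, $\E[Q(x') - Q(x)] = \sigma^2 d$ and $\E U^2 = \sigma^2/2$. So~\eqref{eq:split} gives
\[
 \cT Q(x) - Q(x) \leq -\sigma^2(k-d) + \frac{k(k+1)\sigma^3\m_3}{r}.
\]
Take $c = \sigma^2(k-d)/2$ and $R$ large.
\end{proof}

\begin{proposition}\label{prop:h}
Let $h(x) = (1+\|x\|)^{-1}$. Under Assumption~\ref{ass:pi}, there is $C < \infty$ such that $\cT h - h \leq C h^3$ on $\bbR^d$.
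\end{proposition}

\begin{proof}
Let $\Delta = \|x'\| - \|x\|$. Then $|\Delta| \leq \sigma\|Z\|$, and $\E\Delta \geq 0$ by Jensen's inequality. We have the identities
\[
 h(x') - h(x) = -\Delta\, h(x) h(x') = -\Delta\, h(x)^2 + \Delta^2 h(x)^2 h(x').
\]
As $h \leq 1$, the first gives $h(x') \leq (1 + |\Delta|) h(x)$. The second then gives
\[
 \E[h(x') - h(x)] \leq (\sigma^2 d + \sigma^3 \m_3)\, h(x)^3 .
\]
For the rejection term, note that $b = \sup_{u \geq 0} (1+u)|\psi'(u)|$ is finite. If $\Delta > 0$, then $h(x') \leq h(x)$ and
\begin{equation}\label{eq:reject}
 1 - p \leq \beta\, \big|\psi(\|x'\|) - \psi(\|x\|)\big| \leq b\, \Delta\, h(x).
\end{equation}
Hence $\{h(x) - h(x')\}(1-p) \leq b\Delta^2 h(x)^3$. This also holds if $\Delta \leq 0$, since the left side is then non-positive. By~\eqref{eq:split}, we may take $C = (1+b)\sigma^2 d + \sigma^3\m_3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof-main}

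\begin{proof}
Steps 1--3 prove (i), and Step 4 proves (ii).

\medskip
\noindent\textit{Step 1: The chain is well defined when $\beta > d/\gamma$.}
Choose $\eta < \gamma$ with $\beta\eta > d$. By~\eqref{eq:tail}, $\pi$ is at most a constant times $Q^{-\eta/2}$, so $\int \pi^\beta < \infty$. Take $c, R$ from Proposition~\ref{prop:Q}, and set
\[
 N = \inf\{n \geq 0 \colon X_n \in \cB_R\}, \qquad w_R = \min_{\cB_R} w > 0.
\]
If $f, g \geq 0$ and $\cT f - f \leq -g$ outside $\cB_R$, then $f(X_{n \wedge N}) + \sum_{i < n \wedge N} g(X_i)$ is a non-negative supermartingale. Monotone convergence gives Foster's classical bound
\begin{equation}\label{eq:foster}
 \E_x \sum_{i < N} g(X_i) \leq f(x).
\end{equation}
With $f = Q$ and $g = c$, we get $\E_x N < \infty$ for every $x$. So $(X_i)$ visits $\cB_R$ infinitely often, and
$\lim_n S_n \geq w_R \sum_{i \colon X_i \in \cB_R} \xi_i = \infty$ almost surely. By Section~\ref{sec:setup}, $\Pi$ is invariant.

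\medskip
\noindent\textit{Step 2: The mean time to reach $\cB_R$ is bounded.}
Suppose also that $\beta < (\gamma-2)/\gamma$. Then $\eta$ in Step 1 can be chosen so that $(1-\beta)\eta = 2 + 2\delta$ with $\delta > 0$. It follows that $w$ is at most a constant times $Q^{-1-\delta}$. Let $V = 1 - Q^{-\delta}$, which takes values in $[0,1)$. Since $q \mapsto 1 - q^{-\delta}$ is concave,
\[
 V(y) - V(x) \leq \delta\, Q(x)^{-1-\delta}\, \{Q(y) - Q(x)\} \qquad \text{for all } x, y.
\]
Integrating against $\cT(x, \dd y)$ shows that, for some $\alpha > 0$,
\[
 \cT V - V \leq -c\,\delta\, Q^{-1-\delta} \leq -\alpha w \qquad \text{outside } \cB_R.
\]
The process $(Y_t)$ first enters $\cB_R$ at time $S_N$. By~\eqref{eq:foster},
\[
 \E_x S_N = \E_x \sum_{i<N} w(X_i) \leq 1/\alpha.
\]
With $T = 2/\alpha$, Markov's inequality gives $\bbP_x(S_N \leq T) \geq 1/2$ for every $x$.

\medskip
\noindent\textit{Step 3: Doeblin's argument.}
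The density $\kappa$ is bounded away from zero near the origin, and $\pi$ is positive and continuous. So there are $c_1 > 0$ and an integer $n \geq 1$ such that $\cK(x, \dd y) \geq c_1\, \dd y$ for $x, y \in \cB_R$ with $\|x - y\| \leq 3R/n$. Let $D = \cB_{R/n}$ and $x \in \cB_R$. In the $n$th term of~\eqref{eq:path} with $x_0 = x$, keep only the paths with
\[
 x_j \in (1 - j/n)\,x + D, \qquad j = 1, \dots, n.
\]
These paths stay in $\cB_R$, have steps of length at most $3R/n$, and end in $D$. Writing $|D|$ for the volume of $D$ and $\mu$ for the uniform distribution on $D$, we obtain
\[
 P_t(x, \cdot) \geq e^{-t/w_R}\, \frac{(c_1 |D|\, t)^n}{n!}\, \mu(\cdot), \qquad x \in \cB_R.
\]
For $t \in [T, 2T]$, the coefficient of $\mu$ is at least some $2\epsilon \in (0,1]$. Step 2 and the strong Markov property at $S_N$ now give $P_{2T}(x, \cdot) \geq \epsilon\mu$ for every $x \in \bbR^d$. Thus $P_{2T} = \epsilon\mu + (1-\epsilon)P'$ for a Markov kernel $P'$, and $P_{2T}$ contracts $\dTV$ by the factor $1 - \epsilon$. Since $\Pi$ is invariant,
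\[
 \sup_x \dTV(P_t(x, \cdot), \Pi) \leq (1-\epsilon)^{\lfloor t/(2T) \rfloor},
\]
which proves (i).

\medskip
\noindent\textit{Step 4: Necessity.}
Under the hypothesis of (ii), $\pi$ is at least a positive constant times $h^\gamma$ on all of $\bbR^d$. If $\beta \leq d/\gamma$, it follows that $\int \pi^\beta = \infty$. It remains to treat $\beta > d/\gamma$ with $\gamma(1-\beta) \leq 2$. In that case $w$ is at least a positive constant times $h^2$. Proposition~\ref{prop:h} then gives $\lambda > 0$ such that
\begin{equation}\label{eq:super}
 \cT h \leq (1 + \lambda w)\, h \qquad \text{on } \bbR^d.
\end{equation}
Let $M_n = e^{-\lambda S_n} h(X_n)$. Since $\E e^{-s\xi_n} = (1+s)^{-1}$ for $s \geq 0$,
\[
 \E_x[M_{n+1} \mid X_0, \dots, X_n, \xi_0, \dots, \xi_{n-1}] = e^{-\lambda S_n}\, \frac{\cT h(X_n)}{1 + \lambda w(X_n)} \leq M_n .
\]
So $(M_n)$ is a non-negative supermartingale with $M_0 = h(x)$. Let $t, R > 0$ be arbitrary. If $Y_t \in \cB_R$, then $M_n \geq e^{-\lambda t}/(1+R)$ for some $n$. The maximal inequality $\bbP_x(\sup_n M_n \geq s) \leq M_0/s$ therefore yields~\eqref{eq:far}. Consequently,
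\[
 \dTV(P_t(x, \cdot), \Pi) \geq \Pi(\cB_R) - e^{\lambda t}(1+R)\, h(x).
\]
Letting $\|x\| \to \infty$ and then $R \to \infty$ gives $\sup_x \dTV(P_t(x, \cdot), \Pi) = 1$ for every $t$. This proves (ii).
\end{proof}

\subsection{Proofs of Corollaries~\ref{coro:light} and~\ref{coro:two}}\label{sec:proof-coro}

\begin{proof}[Proof of Corollary~\ref{coro:light}]
Steps 1--3 use Assumption~\ref{ass:pi} only to obtain~\eqref{eq:tail} for some $\eta$ with $\beta\eta > d$ and $(1-\beta)\eta > 2$. When $\psi(u)$ is a constant minus $u^a$, condition~\eqref{eq:tail} holds for every $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:two}]
The third moment was used only in Propositions~\ref{prop:Q} and~\ref{prop:h}. For $L \geq 1$, let
\[
 \epsilon_L = \E\big[\sigma^2\|Z\|^2\, \ind_{\{\sigma\|Z\| > L\}}\big],
\]
which tends to $0$ as $L \to \infty$.

The left side of~\eqref{eq:pointwise} is non-negative, so that inequality remains true with $U_L = U \ind_{\{\sigma\|Z\| \leq L\}}$ in place of $U$. Since $\E U_L^2 \geq \sigma^2/2 - \epsilon_L$ and $U_L \leq L$,
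\[
 \cT Q(x) - Q(x) \leq -\sigma^2(k-d) + 2k\epsilon_L + k(k+1)L^3/r .
\]
Choosing first $L$ and then $R$ large recovers Proposition~\ref{prop:Q}, and with it Steps 1--3.

For Step 4, let $\rho = L + \|x\|$ and $h_L(x) = L/(L + \|x\|)$. Then $1/\rho \leq h(x) \leq h_L(x)$, and
\[
 h_L(x') - h_L(x) = -\frac{\Delta\, h_L(x')}{\rho} = -\frac{\Delta\, h_L(x)}{\rho} + \frac{\Delta^2 h_L(x')}{\rho^2}.
\]
The triangle inequality gives $h_L(x') \leq 2h_L(x) + \ind_{\{\sigma\|Z\| > L\}}$. Also, \eqref{eq:reject} gives
$\{h_L(x) - h_L(x')\}(1-p) \leq b\Delta^2 h(x)^2 h_L(x)$. By~\eqref{eq:split} and $\E\Delta \geq 0$,
\[
 \cT h_L - h_L \leq \big\{(2+b)\sigma^2 d\, h_L + \epsilon_L\big\}\, h^2 .
\]
Thus~\eqref{eq:super} holds with $h_L + \epsilon_L$ in place of $h$, for some $\lambda$ that does not depend on $L$. The maximal inequality now gives
\[
 P_t(x, \cB_R) \leq e^{\lambda t}(1+R)\,\{h_L(x) + \epsilon_L\}.
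\]
Letting $\|x\| \to \infty$ and then $L \to \infty$ shows that $\lim_{\|x\| \to \infty} P_t(x, \cB_R) = 0$. The conclusion follows as in Step 4.
\end{proof}

\end{document}
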